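\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newcommand{\gM}{\mathcal{M}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\Hl}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\down}{{\downarrow}}
\newcommand{\kn}{\text{\textcircled{k}}}
\newcommand{\re}{\text{\textcircled{r}}}
\newcommand{\Brk}{\mathcal{B}(\langle r\rangle,\kn)}
\newcommand{\di}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\ra}{\rightarrow}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\prev}{\mathrm{prev}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\Grid}{\mathit{Grid}}
\newcommand{\restart}{\mathsf{restart}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

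\title{A Decidability Dichotomy for Modal Logics\\
with Binding and Clock-Free Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A modal logic with binding remembers some of the states visited during
the evaluation of a formula, and can tell when it returns to one of them.
We let an arbitrary policy decide what is remembered, on the basis of the
operators executed and the returns observed. The policy must be
\emph{clock-free}: starting one step earlier, from a fresh state, never
makes it forget more. For such logics, with one relation, an empty initial
memory and no nominals or $@$, we prove a dichotomy. Either the policy
meets an explicit condition on trees with back edges, and satisfiable
formulas have models of exponential size, or satisfiability and finite
satisfiability are undecidable, even without propositional symbols.
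When the policy and the tests of the logic are computable, decidability
is therefore equivalent to the finite model property. The decidable side
contains logics that detect cycles of every length.
\end{abstract}

\section{Binders and the Border of Decidability}

The basic modal language cannot tell whether it has reached the same state
twice. Its formulas therefore have tree models, a fact often given as the
reason for its good computational behaviour~\cite{vardi}. Binders remove
this limitation. In hybrid logic, $\down x.\varphi$ names the current
state, and $x$ recognizes it later on. In memory logic, $\re$ stores the
current state in a set, and $\kn$ tests membership in that set.

The usual price is undecidability. It was proved for hybrid logic with
$\down$ in~\cite{bs,abm}, for a single variable by Marx~\cite{marx}, and
for memory logics in~\cite{affm}. Hoffmann~\cite{hoffmann} proved it for
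$\Brk$, a logic that remembers every state it leaves and has $\kn$ as its
only atom. These proofs rely on a \emph{spy}, a state that is forced to
see a whole grid, and each of them is written for one particular binder.

Decidability can be recovered by restricting the frames or the nesting of
operators~\cite{tcf,mssw}. The results closest to ours are those of
Gor\'in and Schr\"oder~\cite{gs1,gs2}: with one variable, the logic is
decidable if at most two modalities separate binding from use, and
undecidable with three. For first-order logic, Bednarczyk, Kojelis and
Pratt-Hartmann~\cite{bkp} found a similarly sharp limit on the order of
variables in atoms.

Hoffmann's paper ends by asking how the search for weaker undecidable
binders might go on, and suggests limiting the memory. Rather than examine
one more binder, we take the way the memory is managed as a parameter.
This covers registers, sets, stacks and caches with any clock-free
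replacement rule. We work over arbitrary frames with one relation, with an
empty initial memory and without nominals or $@$. In this setting,
Theorem~\ref{main} determines which computable clock-free logics are
decidable, and Theorem~\ref{global} does the same in the presence of
global assumptions.

The border turns out not to be a bound on the size or the age of the
memory. A cache with two entries is decidable if it evicts the least
recently visited state, and undecidable if it evicts the one stored first.
On the other hand, $\Brk$ becomes \textsc{PSpace}-complete, and
$\Hl(\down)$ becomes \textsc{NExpTime}-complete, if we keep their syntax
and let them forget each cycle as soon as it is closed.

\section{Memory Policies}

Fix a set of \emph{commands}, such as $\re$ or $\down x$. A \emph{history}
is a finite word made of states and commands that begins with a state.
Each later occurrence of a state is a \emph{step}, and $\last(h)$ is the
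last state of $h$. We speak of a history \emph{in} a frame when each step
follows an edge. We write $u\ra v$, or say that $u$ \emph{sees} $v$, for
an edge.

A policy should know only what its own memory has told it. To make this
precise we hand out numbered \emph{tickets}. A state that is still
remembered keeps its ticket when we return to it, and any other state
receives a new one.

\begin{definition}
A \emph{policy} is a map $\mu$ from histories over $\N$ to subsets of $\N$
such that $\mu(0)\subseteq\{0\}$ and
$\mu(\rho a)\subseteq\mu(\rho)\cup\{\last(\rho a)\}$ for every history
$\rho$ and symbol $a$.

The \emph{record} $\rec(h)$ of a history $h$ is obtained by replacing its
states with tickets, from left to right. The first state gets $0$. In a
step from $h$ to $t$, if some $i\in\mu(\rec(h))$ was given to $t$, then
$t$ gets $i$ again and the step is a \emph{hit}. Otherwise $t$ gets the
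least unused number and the step is a \emph{miss}. The \emph{memory}
$\Mem(h)$ is the set of states holding a ticket of $\mu(\rec(h))$.
\end{definition}

By induction, the tickets in $\mu(\rec(h))\cup\{\last(\rec(h))\}$ belong
to distinct states, so records are well defined. Only the values of $\mu$
on records matter. Three facts follow directly:
\begin{itemize}
\item[(M1)] $\Mem(ha)\subseteq\Mem(h)\cup\{\last(ha)\}$.
\item[(M2)] An injective renaming of states preserves records and commutes
with $\Mem$.
\item[(M3)] A record, read as a history, is its own record. In it, every
return to an earlier state is a hit.
\end{itemize}

\begin{definition}
A \emph{logic with binding} is given by a set of commands, a policy, and a
family of \emph{tests}, each of which is a set of records. One test,
written $\kn$, must hold immediately after a step exactly when that step
is a hit. The formulas are
$$\varphi ~:=~ p \mid \tau \mid \neg\varphi \mid \varphi\wedge\varphi
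   \mid \di\varphi \mid c\,\varphi,$$
where $p$ is a propositional symbol, $\tau$ a test and $c$ a command.
\end{definition}

Formulas are evaluated at histories in a model $\gM=\langle W,R,V\rangle$,
with the usual Boolean clauses and
$$
\begin{array}{lcl}
\gM,h\models p & \mbox{iff} & \last(h)\in V(p)\\
\gM,h\models\tau & \mbox{iff} & \rec(h)\in\tau\\
\gM,h\models c\,\varphi & \mbox{iff} & \gM,hc\models\varphi\\
\gM,h\models\di\varphi & \mbox{iff} &
   \gM,ht\models\varphi\mbox{ for some $t$ with }\last(h)\ra t.
\end{array}
$$
A formula is \emph{satisfiable} if it holds at a history consisting of one
state. A logic is \emph{computable} if $\mu(\rho)$ can be computed from
$\rho$, and $\rho\in\tau$ can be decided from $\rho$ and the name of
$\tau$.

Here are some examples.
\begin{itemize}
\item In $\Brk$ there are no commands, and $\Mem(h)$ consists of all the
states of $h$.
\item In memory logics, $\Mem(h)$ is the set built by $\re$ and, when
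present, by the commands that forget the current state or erase the
memory.
\item In $\Hl(\down)$ the variables are tests, and $\Mem(h)$ is the set of
their current values. Here $\kn$ abbreviates the disjunction of the
variables bound so far.
\item A \emph{cache of size $n\geq1$} has no commands. It stores the first
state and keeps its contents on a hit. On a miss it adds the new state
and, if it now has more than $n$, evicts another one. LRU evicts the least
recently visited state, and FIFO the one stored first.
\item \emph{Loop erasure}, an operation borrowed from the theory of random
walks~\cite{lawler}, maintains a list that starts with the first state. A
miss appends the new state. A hit on $t$ deletes everything after $t$.
\end{itemize}
All of them, with LRU or FIFO in the case of caches, have the following
property.

\begin{definition}
A policy, or a logic using it, is \emph{clock-free} if
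$\Mem(h)\subseteq\Mem(zh)$ whenever the state $z$ does not occur in $h$.
\end{definition}

Let $T=\N^*$ be the tree in which every node has infinitely many children.
Its \emph{child edges} go from parent to child. We count a node among its
own ancestors. A \emph{back edge of span $j$} goes from a node to its
ancestor at distance $j$, so loops have span $0$. For
$r\in\N\cup\{\infty\}$, let $P_r$ be the rooted frame on $T$ with all
child edges and all back edges of span less than $r$.

\begin{definition}
A rooted frame is \emph{closed} if, for every history $h$ in it that
starts at the root, $\last(h)$ sees every state of $\Mem(h)$. A policy is
\emph{$r$-tame} if $P_r$ is closed, and \emph{tame} if it is $r$-tame for
some $r\in\N\cup\{\infty\}$.
\end{definition}

For instance, loop erasure is $\infty$-tame, because on $P_\infty$ its
memory is the set of ancestors of the current node.

\begin{theorem}\label{main}
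Let $\gL$ be a clock-free logic with binding.
\begin{itemize}
\item[(a)] If its policy is tame, every satisfiable formula of length $n$
has a model of size $2^{O(n^2\log n)}$. Satisfiability is then decidable
if $\gL$ is computable, and in \textsc{NExpTime} if $\gL$ is computable in
exponential time.
\item[(b)] Otherwise, satisfiability and finite satisfiability are
undecidable and the finite model property fails, already for formulas
without propositional symbols.
\end{itemize}
\end{theorem}

\section{The Tame Logics}

We begin with the simplest tame policies. Let $\prev(h)$ be the last state
of $h$ that differs from $\last(h)$, if there is one. A policy is
\emph{short} if $\Mem(h)\subseteq\{\last(h),\prev(h)\}$ for all $h$.
Any other policy is able to close a triangle.

\begin{lemma}\label{triangle}
If the policy is not short, there are a finite tree $S_\theta$ and a
history $\theta$ starting at its root such that:
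\begin{itemize}
\item $\theta$ traverses every child edge, and its other steps are loops
or reversed child edges;
\item every return of $\theta$ to an earlier state is a hit;
\item $\theta$ ends with a step from a node $u$ to a child $v$, and
$\Mem(\theta)$ contains a node $w$ that is the grandparent or a sibling
of $v$.
\end{itemize}
Moreover, a policy is $2$-tame if and only if it is short, and $0$-tame
and $1$-tame policies are short.
\end{lemma}

\begin{proof}
If the inclusion that defines shortness holds for all records, it holds
for all histories, since a remembered ticket other than the current one
belongs to a state other than the current one. So let $\theta$ be a
shortest record violating it, and read it as a history by (M3). Its misses
form a tree $S_\theta$. By minimality, each hit stays at the current state
or goes back to the previous one. This gives the first two items.

Commands and loops preserve the inclusion, by (M1). Hence
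$\theta=\theta'v$ with $u=\last(\theta')\neq v$, and there is
$w\in\Mem(\theta)\setminus\{u,v\}$. Then $w\in\Mem(\theta')$, so
$w=\prev(\theta')$, which is the parent or a child of $u$. As
$v\notin\{u,w\}$, the last step is a miss, and $v$ is a child of $u$.

Embedding $S_\theta$ in $T$ shows that such a policy is not $2$-tame.
Conversely, short policies are $2$-tame because $P_2$ is reflexive and
symmetric. Finally, suppose the policy is $r$-tame with $r\leq1$. We show
by induction that a record $\rho$ remembers at most its last state, and
nothing if $r=0$. By the induction hypothesis its hits are loops, and
there are none if $r=0$. So $\rho$ is, up to renaming, a history in $P_r$
from the root that never moves up. The claim follows since $P_r$ is
closed.
\end{proof}

In general, tame logics need more than trees. Following Tarjan's
terminology~\cite{tarjan}, an \emph{$r$-palm} is a rooted frame made of
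the child edges of a tree and some back edges of span less than $r$. A
history from the root of an $r$-palm visits a finite subtree, which embeds
in $T$. So, under an $r$-tame policy, every such history $h$ satisfies:
\begin{itemize}
\item[$(*)$] each state of $\Mem(h)$ is a child of $\last(h)$, or an
ancestor of $\last(h)$ at distance less than $r$.
\end{itemize}

We use a variant of the standard unravelling into a tree with back edges.
Let $s$ be a state of $\gM$. For a sequence $u=(s_0,\ldots,s_n)$ and a
successor $t$ of $s_n$, put
$$
u\cdot t=\left\{\begin{array}{ll}
(s_0,\ldots,s_i) & \mbox{if $i$ is the last index with $s_i=t$, and }n-i<r,\\
(s_0,\ldots,s_n,t) & \mbox{if there is no such $i$.}
\end{array}\right.
$$
The \emph{$r$-unravelling} $\gN$ consists of the sequences generated from
$(s)$, with the edges $u\ra u\cdot t$. It is an $r$-palm. Let $f(u)$ be
the last entry of $u$, and give $u$ the valuation of $f(u)$. Then $f$ maps
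the successors of $u$ bijectively to those of $f(u)$.

\begin{lemma}\label{unravel}
If the policy is $r$-tame, then $\gM,s$ and $\gN,(s)$ satisfy the same
formulas.
\end{lemma}

\begin{proof}
It suffices to show $\rec(h)=\rec(f(h))$ for all histories $h$ in $\gN$
from the root. Assume this for $h$ and its prefixes, and let
$u=\last(h)$. Appending a command preserves the equality. Consider a step
to $u\cdot t$. If it is a hit, then so is the step from $f(h)$ to $t$,
with the same ticket. Conversely, suppose $t=f(w)$ with $w\in\Mem(h)$. We
must show $u\cdot t=w$.

This is clear if $w$ is a child of $u$. Otherwise, by $(*)$, $w$ is an
ancestor of $u$ at distance less than $r$, and we need only exclude an
ancestor $w'$ of $u$ strictly below $w$ with $f(w')=t$. After its last
visit to $w$, the history $h$ must pass through such a $w'$ to reach $u$.
Let $h'w'$ be the corresponding prefix. By (M1), $w\in\Mem(h')$. So the
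step from $f(h')$ to $t$ is a hit, with the ticket of $w$. By the
induction hypothesis $w'$ received that same ticket, and so $w'=w$, a
contradiction.
\end{proof}

\begin{lemma}\label{small}
If the policy is tame, every satisfiable formula $\varphi$ of length $n$
has a model of size $2^{O(n^2\log n)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{unravel}, $\varphi$ holds at the root of a palm $\gN$
satisfying $(*)$. We consider histories from the root that have at most
$n$ symbols and use only commands of $\varphi$. The \emph{profile} of $h$
consists of $\rec(h)$ and, for each ticket of $\mu(\rec(h))$, the depth of
the node holding it. There are $2^{O(n\log n)}$ profiles.

Suppose $h$ and $h'$ end at $u$ and have the same profile, and let $v$ be
a child of $u$ that neither remembers. We claim that $hv$ and $h'v$
satisfy the same formulas. Both steps are misses, so the records agree. By
$(*)$ for $h$ and for $hv$, every state of $\Mem(hv)$ other than $v$ is an
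ancestor of $u$, and is thus determined by its depth. The same holds for
$h'v$. So the two histories have the same record, the same last state, and
the same holder for each remembered ticket. These three properties pass to
all common extensions, which proves the claim.

For a node $u$, a profile $\pi$ and a subformula $\psi$, let
$X(u,\pi,\psi)$ be the set of children $v$ of $u$ such that
$\gN,hv\models\psi$ for some $h$ that ends at $u$, has profile $\pi$ and
does not remember $v$. Starting from the root, and down to depth $n-1$,
keep $n$ elements of each such set, or all of them if there are fewer. The
nodes kept induce a submodel $\gN'$ of the required size.

We show by induction on subformulas $\psi$ that $\gN$ and $\gN'$ agree on
$\psi$ at all histories $h$ in $\gN'$ with $|h|+|\psi|\leq n+1$. The only
thing to check is that a formula $\di\psi$ true at $h$ in $\gN$ has a
witness in $\gN'$. Let $v$ be a witness, $u=\last(h)$, and $\pi$ the
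profile of $h$. If $v$ is an ancestor of $u$ or belongs to $\Mem(h)$, it
is in $\gN'$. Otherwise $v\in X(u,\pi,\psi)$. If $v$ was not kept, then
$n$ other elements were. One of them lies outside $\Mem(h)$, and by the
claim it is a witness too.
\end{proof}

This proves Theorem~\ref{main}(a): one guesses a model of that size and
evaluates the formula on its exponentially many histories of length at
most $n$.

\section{Undecidability of the Remaining Logics}

Throughout this section the policy is clock-free and not tame. We first
show that closedness forces a spy. We then express enough closedness by a
formula, and encode the tiling problem.

Let $F$ be the least closed frame on $T$ that contains the child edges. It
is built in $\omega$ stages, each of which adds the edges
$\last(h)\ra w$, for all histories $h$ from the root available so far and
all $w\in\Mem(h)$.

A \emph{placement} of a finite tree $S$ in a rooted frame $G$ is an
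injective map $g$ from $S$ to $G$ that sends child edges to edges,
together with a simple path from the root of $G$ to the image of the root
of $S$, meeting $g(S)$ only at its end.

\begin{lemma}\label{transfer}
For every edge $v\ra w$ of $F$ there is a finite subtree $S$ of $T$,
containing $v$, $w$ and the root, such that $g(v)\ra g(w)$ for every
placement $g$ of $S$ in a closed frame.
\end{lemma}

\begin{proof}
The edge is derived by finitely many histories $h_1,\ldots,h_m$, each
using only child edges and edges obtained from the earlier ones. Let $S$
contain all their nodes. Let $\bar z$ be the path of the placement without
its end. By induction on $i$, the word $\bar z\,g(h_i)$ is a history in
the closed frame. By (M2) and clock-freeness it remembers $g(\Mem(h_i))$,
so the images of the edges obtained from $h_i$ are present.
\end{proof}

We can apply this to $F$ itself. Call a simple path from the root of $F$ a
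\emph{route}. Every node has infinitely many children, so a placement of
the branches leading to $v$ and $w$ extends to a placement of $S$. Thus,
for all sufficiently long routes $x_0,\ldots,x_n$:
\begin{itemize}
\item[$(\mathrm{Up}_j)$] if $F$ has a back edge of span $j$, then
$x_n\ra x_{n-j}$;
\item[$(\mathrm{Down}_j)$] if $F$ has an edge from a node to a descendant
at distance $j$, then $x_{n-j}\ra x_n$;
\item[$(\mathrm{Side})$] if $F$ has an edge between siblings, then any two
distinct successors of $x_n$ outside the route see each other.
\end{itemize}
The length needed may depend on $j$.

\begin{lemma}\label{spy}
The frame $F$ has an edge from a node to one of its grandchildren.
\end{lemma}

\begin{proof}
Let $r$ be the least $j$ such that $F$ has no back edge of span $j$, or
$\infty$ if there is none. Then $(\mathrm{Up}_j)$ applies for all $j<r$.
As $P_r$ is not closed, we can take a shortest history $h$ from its root
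that remembers a node $w$ not seen by $v=\last(h)$.

Copy $h$ into the subtree below a sufficiently deep node of $T$, and
precede it by the path down to that node. By the rules $(\mathrm{Up}_j)$
this is a history in $F$, and by clock-freeness it remembers the copy of
$w$. So $F$ has an edge between two nodes in the same relative position as
$v$ and $w$. In particular, $w$ is not the ancestor of $v$ at distance
$r$. Nor is it an ancestor at a smaller distance, since $v$ does not see
it. Hence $w\neq v$.

By (M1) and minimality, $h$ ends with a step from some $u\neq v$ to $v$,
and $u$ sees $w$ in $P_r$. There are two cases.

\emph{Case 1: $v$ is a child of $u$.} Then $w$ is not an ancestor of $u$,
or it would be an ancestor of $v$ at distance at most $r$. So $w$ is a
sibling of $v$, and $(\mathrm{Side})$ applies. Also, $h$ has moved up from
$w$ to $u$, so $r\geq2$. Take a deep node $o$ with children $s$ and $s'$,
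a child $a$ of $s$, and a child $b$ of $a$. The following edges of $F$ are
obtained in turn, from routes that begin with the tree path to $o$:
$$
\begin{array}{lll}
s\ra s' & \mbox{by }(\mathrm{Side}) & \mbox{on the route }\ldots,o\\
s'\ra a & \mbox{by }(\mathrm{Side}) & \mbox{on the route }\ldots,o,s\\
a\ra s  & \mbox{by }(\mathrm{Up}_1) & \mbox{on the route }\ldots,o,s,a\\
s\ra b  & \mbox{by }(\mathrm{Side}) & \mbox{on the route }\ldots,o,s',a.
\end{array}
$$

\emph{Case 2: $v$ is a proper ancestor of $u$.} An ancestor of $v$ that is
seen by $u$ is also seen by $v$. So $w$ is a descendant of $v$, at some
distance $j\geq2$, and $(\mathrm{Down}_j)$ applies. If $j=2$ we are done.
Otherwise the back edge $u\ra v$ has span at least $j-1\geq2$, so
$r\geq3$. Let $c_0,c_1,\ldots$ be consecutive nodes deep down a branch. By
$(\mathrm{Down}_j)$, $(\mathrm{Up}_2)$ and $(\mathrm{Up}_1)$, the sequence
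$$\ldots,~c_0,~c_1,~c_{j+1},~c_{j-1},~c_{j-2},~\ldots,~c_2$$
is a route (for $j=3$ it ends with $c_0,c_1,c_4,c_2$). It has exactly $j$
steps after $c_0$, so $c_0\ra c_2$ by $(\mathrm{Down}_j)$.
\end{proof}

We now fix the ingredients of the reduction. Let $s\ra b$ be the edge of
Lemma~\ref{spy}, let $a$ be the parent of $b$, and let $S$ be the tree
that Lemma~\ref{transfer} provides for this edge. The policy is not short,
so Lemma~\ref{triangle} gives $\theta$, $S_\theta$ and the nodes $u,v,w$.
We call the highest of these three nodes the \emph{top}.

Choose $e$ at least the depth of $s$ and at least the depth of the top.
Prefix $\theta$ and $S_\theta$ with a path of fresh states, so that the
top has depth exactly $e+1$. By clock-freeness, applied to each prefix of
$\theta$, the properties in Lemma~\ref{triangle} are preserved.

Every state will have exactly one \emph{sort}, from a finite set $C$ made
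of:
\begin{itemize}
\item the nine \emph{grid sorts}, which are the elements of $(\Z/3)^2$;
\item the \emph{stem sorts} $z_0,\ldots,z_e$, for a path leading to the
spy;
\item $|S|+|S_\theta|$ \emph{spare sorts}.
\end{itemize}
In formulas, sorts stand for mutually exclusive and exhaustive Boolean
combinations of propositional symbols. So do tile types, with separate
symbols.

Each square of the grid will be closed by two triangles. Their
\emph{shapes} give positions to $u$, $v$ and $w$, depending on the case we
have in Lemma~\ref{triangle}:
$$
\begin{array}{l|c|ccc|c}
\mbox{case} & \mbox{shape} & u & v & w & D\\ \hline
\mbox{grandparent: } w\ra u\ra v & 1 & (0,1) & (1,1) & (0,0) & (-1,-1)\\
                                 & 2 & (0,0) & (1,0) & (1,1) & \\ \hline
\mbox{sibling: } u\ra v,~u\ra w  & 1 & (0,0) & (0,1) & (1,0) & (1,-1)\\
                                 & 2 & (0,1) & (1,0) & (1,1) &
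\end{array}
$$
Let $H=(1,0)$ and $U=(0,1)$. In each shape, the two tree edges and the
closing edge $v\ra w$ have their directions in $\{H,U,D\}$. A pair of
sorts is \emph{rigid} if it is $(\sigma,\sigma+\delta)$ for a grid sort
$\sigma$ and some $\delta\in\{H,U,D\}$, and \emph{free} otherwise. The
three directions are distinct modulo $3$. Pairs $(\sigma,\sigma)$ are
free, and so is the reverse of a rigid pair.

For a grid sort $\sigma$ and $i\in\{1,2\}$, rename the states of $\theta$
injectively into $C$ as follows. The proper ancestors of the top become
$z_0,\ldots,z_e$, in order. Each of $u,v,w$ becomes $\sigma$ plus its
position in shape $i$. The other nodes become spare sorts. Call the result
$\theta_{\sigma,i}$, and write $w_{\sigma,i}$ for the sort given to $w$.

Let $h$ be a history whose states are sorts, starting at $z_0$. We define
the macros
$$
\begin{array}{lll}
{[z_0]}\psi & \equiv & \psi\\
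{[hc]}\psi & \equiv & [h]\,c\,\psi\\
{[h\sigma]}\psi & \equiv & [h]\,\bx(\sigma\wedge\pm\kn\ra\psi)\\
\Link(h,\sigma) & \equiv & [h]\,\di(\sigma\wedge\kn)
\end{array}
$$
where $\pm\kn$ is $\kn$ if the step from $h$ to $\sigma$ is a hit, and
$\neg\kn$ otherwise.

A history $g$ in a model \emph{follows} $h$ if replacing its states by
their sorts gives $h$, and the two have their hits at the same steps. In
that case $\rec(g)=\rec(h)$. Indeed, by induction, the remembered tickets
belong to distinct sorts, so the sort of a hit determines its ticket. If
$\sigma\in\Mem(h)$, then $g$ remembers exactly one state of sort $\sigma$.
Evaluated at a state $x_0$ of sort $z_0$, the formula $\Link(h,\sigma)$
says that $\last(g)$ sees that state, for every $g$ from $x_0$ that
follows $h$.

For each binary relation $Q$ on $C$ and each free pair $(\sigma',\sigma)$,
choose, if there is one, a history $h$ in $\langle C,Q\rangle$ from $z_0$
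that ends at $\sigma'$ and remembers $\sigma$. Let $E$ be the finite set
of pairs $(h,\sigma)$ obtained.

Given a finite set $\gT$ of tile types, $\Grid(\gT)$ has five groups of
conjuncts. The first two provide a starting point and successors of every
sort:
\begin{enumerate}
\item $z_0$
\item $\bx^j\di\sigma$, for all $0\leq j<|C|$ and $\sigma\in C$
\end{enumerate}
The next one asks for closedness on free pairs:
\begin{enumerate}
\setcounter{enumi}{2}
\item $\Link(h,\sigma)$, for all $(h,\sigma)\in E$
\end{enumerate}
The next one closes the triangles:
\begin{enumerate}
\setcounter{enumi}{3}
\item $\Link(\theta_{\sigma,i},w_{\sigma,i})$, for all grid sorts $\sigma$
and $i\in\{1,2\}$
\end{enumerate}
The last one makes the tiles match:
\begin{enumerate}
\setcounter{enumi}{4}
\item $\bx^{e+1}\big(\sigma\wedge t\ra\bx((\sigma+\delta)\ra
\bigvee\{t'\mid t'\mbox{ may follow $t$ in direction }\delta\})\big)$,\\
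for all grid sorts $\sigma$, all $t\in\gT$ and $\delta\in\{H,U\}$
\end{enumerate}
Only (5) depends on $\gT$. So $\Grid(\gT)$ is computable from $\gT$,
whether or not the policy is computable.

\begin{lemma}\label{grid}
$\Grid(\gT)$ is satisfiable if and only if $\gT$ tiles the plane. If $\gT$
tiles the plane periodically, then $\Grid(\gT)$ has a finite model.
\end{lemma}

\begin{proof}
Take a tiling of $\Z^2$ or, in the periodic case, of a torus $(\Z/3m)^2$.
The states of our model are the points, whose sorts are their residues
modulo $3$, and one state for each stem or spare sort. Put $x\ra y$ if the
pair of their sorts is free, or if they are points with
$y-x\in\{H,U,D\}$. Conjuncts (1), (2), (3) and (5) clearly hold at the
state of sort $z_0$. For (4), let $g$ follow $\theta_{\sigma,i}$. All
returns in $\theta$ are hits, so $g$ contains just one state of each sort
it uses. It traverses the two tree edges among $u,v,w$, and their pairs of
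sorts are rigid. The three corresponding points therefore form a translate
of shape $i$, and the closing edge is present.

Conversely, let $\Grid(\gT)$ hold at $x_0$. Call a set of states a
\emph{rainbow} if it contains $x_0$ and its members have distinct sorts.
By (2), a rainbow that forms a tree from $x_0$ can be extended at any node
by a child of any unused sort. Moreover:
\begin{itemize}
\item[$(\dagger)$] If a history $g$ from $x_0$ stays within a rainbow $X$
and remembers $y$, and the sorts of $\last(g)$ and $y$ form a free pair,
then $\last(g)\ra y$.
\end{itemize}
To see this, let $Q$ be the image on $C$ of the relation induced on $X$.
By (M2), the image of $g$ shows that a history $h$ was chosen for $Q$ and
this pair of sorts. The preimage of $h$ in $X$ is a history that follows
$h$, and (3) gives the edge.

Choose a path $x_0,\ldots,x_e$ of sorts $z_0,\ldots,z_e$. The state $x_e$
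is the spy. Let $A$ be the set of its successors that have a grid sort. A
\emph{$\delta$-successor} of a state of sort $\sigma$ is a successor of
sort $\sigma+\delta$. By (2), $A$ is not empty, and each of its members
has an $H$-successor and a $U$-successor.

\emph{The spy sees these successors too.} Let $y$ be an $H$- or
$U$-successor of $x\in A$. Send the branch of $S$ that ends with $s,a,b$
to a final segment of $x_0,\ldots,x_e,x,y$. Using spare sorts, extend this
to a placement of $S$ whose states, with the path, form a rainbow. The
only rigid pair in this rainbow is that of $x$ and $y$, and $x\ra y$. By
$(\dagger)$ the frame induced on the rainbow is closed, and
Lemma~\ref{transfer} gives $x_e\ra y$.

\emph{Triangles close.} Take three states of $A$ that have the sorts of
$u,v,w$ in some $\theta_{\sigma,i}$ and are joined by the two tree edges.
Together with $x_0,\ldots,x_e$, extend them to a rainbow copy of
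$S_\theta$ with the sorts of $\theta_{\sigma,i}$. The corresponding copy
$g$ of $\theta$ is a history in the model, by induction on its prefixes.
Indeed, a step that is not a child edge is a loop or a reversed child
edge. Its pair of sorts is free and its target is remembered, so
$(\dagger)$ supplies the edge. Now $g$ follows $\theta_{\sigma,i}$, and
(4) gives the closing edge.

\emph{Squares close.} Let $x\in A$ have a $U$-successor $y$ and an
$H$-successor $x'$, and let $y'$ be an $H$-successor of $y$. All four
states are in $A$. Shape~1 gives $y'\ra x$ in the grandparent case, and
$y\ra x'$ in the sibling case. In both cases shape~2 then gives
$x'\ra y'$.

Now pick $x_{0,0}\in A$, a $U$-successor $x_{0,j+1}$ of each $x_{0,j}$,
and an $H$-successor $x_{i+1,j}$ of each $x_{i,j}$. All these states are
in $A$. By induction on $i$, the state $x_{i,j+1}$ is a $U$-successor of
$x_{i,j}$. By (5) their tile types tile $\N^2$, and by compactness $\gT$
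tiles the plane.
\end{proof}

It remains to remove the propositional symbols. As in~\cite{hoffmann}, we
represent them by chains that lead to a dead end.

\begin{lemma}\label{letters}
Every formula can be effectively translated into one without propositional
symbols, in a way that preserves and reflects satisfiability and finite
satisfiability.
\end{lemma}

\begin{proof}
Let the symbols be $p_0,\ldots,p_{m-1}$. The translation leaves tests
unchanged, commutes with commands and Boolean connectives, and has
$$p_j^{\,*}=\di(\di^j\top\wedge\bx^{j+1}\bot),\qquad
  (\di\psi)^*=\di(\di^{m+1}\top\wedge\psi^*),$$
where $\top$ is $\kn\vee\neg\kn$. The truth of $p_j^{\,*}$ and of
$\di^{m+1}\top$ depends only on the current state.

Given a model of $\varphi$, add a chain $d_m\ra\cdots\ra d_0$. Let every
old state see $d_m$, and let it see $d_j$, for $j<m$, exactly when it
satisfies $p_j$. Then $\di^{m+1}\top$ defines the old states, and on them
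$p_j^{\,*}$ agrees with $p_j$. So $\varphi^*$ holds. Given a model of
$\varphi^*$, interpret $p_j$ by the states satisfying $p_j^{\,*}$, and
then delete the edges into states that failed $\di^{m+1}\top$. The result
satisfies $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
The tile sets that tile the plane periodically and those that do not tile
it at all are recursively inseparable~\cite{gk}; see
also~\cite[Section~3.1]{bgg}. By Lemma~\ref{grid}, satisfiability and
finite satisfiability are undecidable.

The truth of a test after a fixed sequence of operators depends only on
the equalities between the visited states. So (1)--(4) are equivalent to
one fixed first-order formula, while (5) is a basic modal formula. Hence
the sets $\gT$ for which $\Grid(\gT)$ has a finite model are recursively
enumerable. The sets that tile the plane are not, as their complement is
enumerable and undecidable. So some $\Grid(\gT)$ is satisfiable in
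infinite models only. Lemma~\ref{letters} carries all three conclusions
over to formulas without propositional symbols.
\end{proof}

\section{Logics on Both Sides of the Border}

To prove a clock-free logic undecidable, it is now enough to exhibit a few
histories. If its policy is not short, Lemma~\ref{triangle} rules out
$r\leq2$. For $r\geq3$, let $a,b,c$ be the first three nodes of a branch
of $P_r$. With one hybrid variable, the history $a\,b\,c\,\down x\,a$
remembers $c$, which $a$ does not see. This recovers the undecidability
result of~\cite{marx}, and replacing $\down x$ by $\re$ recovers that of
the basic memory logic~\cite{affm}. Caches can be treated all at once.

\begin{corollary}
The logic of a computable clock-free cache of size
$n\in\{1,2,\ldots,\infty\}$, with $\kn$ as its only test, is decidable if
and only if $n=1$, or $n=2$ and the cache is LRU.
\end{corollary}

\begin{proof}
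These are exactly the short caches. Suppose another cache is $r$-tame.
Then $r\geq3$, and the history $\theta$ of Lemma~\ref{triangle} runs in
$P_r$. So $v$ sees $w$, which must be its grandparent. The step to $w$ is
a hit, after which $v$ is still remembered. But $w$ does not see $v$.
\end{proof}

The case $n=\infty$, without propositional symbols, is the theorem
of~\cite{hoffmann}.

On the other side, let $\mathcal{B}_{\mathrm{le}}$ be the logic with the
loop erasure policy, no commands, and the test $\kn$, false at the start.
Let $\Hl_{\mathrm{le}}(\down)$ extend it with commands $\down x$ and tests
$x$. The test $x$ holds if the current ticket is the one that was current
at the last $\down x$. Thus a name expires when its state is erased from
the list. There is no bound on the number of variables or on the distance
between binding and use. For every $n\geq1$, the formula
$\down x.\di(\neg\kn\wedge\di(\neg\kn\wedge\cdots\di x))$ with $n$
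diamonds says that the current state lies on a simple cycle of length $n$.

\begin{theorem}
Satisfiability is \textsc{PSpace}-complete for $\mathcal{B}_{\mathrm{le}}$
and \textsc{NExpTime}-complete for $\Hl_{\mathrm{le}}(\down)$, with
propositional symbols allowed. In particular, the complexity bound of
Theorem~\ref{main}(a) is attained.
\end{theorem}

\begin{proof}
The logic $\mathcal{B}_{\mathrm{le}}$ contains the basic modal logic,
which is \textsc{PSpace}-hard~\cite{ladner}. By Lemma~\ref{unravel} we
need only look for $\infty$-palms. There, the memory is the set of
ancestors, and a step is a hit exactly when it takes a back edge. So truth
depends only on the current node and the value of $\kn$.

Let $\varphi$ have modal depth $d$. We explore a palm depth first. At a
node of depth $j\leq d$, guess the truth values of the propositional
symbols and of the subformulas $\di\psi$ of modal depth at most $d-j$. At
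the root they must make $\varphi$ true. If $j<d$, guess which ancestors
the node sees, and guess at most one child for each subformula $\di\psi$.
Check the value of each $\di\psi$ against these successors, reading $\kn$
as true at ancestors and false at children, and recurse on the children.
Only the current branch and the children of its nodes are stored, so
polynomial space suffices.

For $\Hl_{\mathrm{le}}(\down)$ the upper bound is Theorem~\ref{main}(a).
We reduce the \textsc{NExpTime}-complete problem of tiling a
$2^m\times2^m$ square with a given corner tile, where the tile set and
$1^m$ are the input (see~\cite{boas}). Let $n=2m$, and take mutually
exclusive sorts $z,c,a_1,b_1,\ldots,a_n,b_n$. A first conjunct says that
the current state has sort $z$ and starts a path through states of sorts
$a_1,b_1,\ldots,a_n,b_n$, each satisfying $\down y.\di y$. The second
conjunct is $Q_1\cdots Q_n\chi$, where
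$$Q_i\psi\equiv\bx(a_i\ra\bx(a_i\vee b_i\ra\down x_i.\bx(b_i\ra\psi))).$$
Along that path, $Q_i$ binds $x_i$ to either of two states, and no state
is erased. Thus $\chi$ holds at the end of the path under all $2^n$
choices.

Call the successors of sort $c$ of that last state \emph{cells}. Each cell
carries a tile type and an address, written with symbols $q_1,\ldots,q_n$.
The formula $\chi$ contains $\bx(c\ra\bigwedge_i\di x_i)$. So at every
cell the formulas $\beta_i=\di(x_i\wedge b_i)$ read the current choice as
an address $\bar\beta$. The rest of $\chi$ says that:
\begin{itemize}
\item some cell has address $\bar\beta$, and cells with the corner address
carry the given tile;
\item for some tile type $t$, all cells with address $\bar\beta$ carry
$t$, and all cells whose address is immediately to the right of or above
$\bar\beta$ carry a type that fits $t$ on that side.
\end{itemize}
This has polynomial size, and any model yields a tiling. Conversely, a
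tiling yields a model made of the path with its loops and one cell per
address, where each cell sees the whole path.
\end{proof}

Finally, we turn to \emph{satisfiability under a global assumption}, the
usual problem in description logic. Given $\varphi$ and $\gamma$, it asks
for a model in which $\varphi$ holds at some one-state history and
$\gamma$ holds at all of them. Here the border lies elsewhere, and loop
erasure falls on the undecidable side.

\begin{theorem}\label{global}
For a computable clock-free logic with binding, satisfiability under a
global assumption is decidable if and only if the policy is short.
\end{theorem}

\begin{proof}
Suppose the policy is short. Formulas translate effectively into
first-order logic, so we may start from a countable model $\gM$. Let $\gN$
be its $2$-unravelling from a state satisfying $\varphi$. We claim that
$\rec(h)=\rec(f(h))$ for histories $h$ starting at any node. As in
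Lemma~\ref{unravel}, we need $u\cdot t=w$ whenever $u=\last(h)$,
$w\in\Mem(h)$, and $t=f(w)$ is a successor of $f(u)$. By shortness, $w$ is
$u$, its parent, or a child. In each case the equality holds by
definition, since consecutive entries of a node of $\gN$ differ. So
$\gamma$ holds throughout $\gN$.

It therefore suffices to search among countable $2$-palms. These are trees
with two unary predicates, marking the loops and the edges to the parent.
The search is decidable by Rabin's theorem that the monadic second-order
theory of the countably branching tree is decidable~\cite{rabin}.

Now suppose the policy is not short. Add a command $\restart$, after which
the policy and the tests behave as if the history had begun at the current
state. This gives another clock-free logic with binding. It is not
$r$-tame for $r\leq1$, by Lemma~\ref{triangle}. For $r\geq2$, embed
$S_\theta$ in $T$ as an undirected tree, with $v$ at the root. Walk down
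to the first state of $\theta$, execute $\restart$, and run $\theta$. This
history in $P_r$ ends at the root and remembers $w$, which has depth $2$.
So the new logic is not tame, and by Theorem~\ref{main} it is undecidable.

Its satisfiability problem reduces to ours. Working from the inside out,
replace each subformula $\restart\,\psi$ by a fresh symbol $p$, and add
$p\leftrightarrow\psi$ to the global assumption.
\end{proof}

\section{Closing Remarks}

For computable clock-free logics with binding, tameness, the finite model
property and decidability are the same thing. In~\cite{hoffmann}, a
formula with only infinite models is a preliminary to the undecidability
proof. Within this family of logics, any such formula already implies
undecidability.

No finite value $r\geq3$ can be dropped from the definition of tameness.
Consider the policy that keeps the last $r$ states until its first hit,
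and nothing afterwards. It is clock-free and $r$-tame. It is not
$r'$-tame for $r'<r$, as a descent of $r-1$ steps shows. It is not
$r'$-tame for $r'>r$ either, as shown by a descent of $r$ steps followed
by the back edge to the root.

Clock-freeness is not used in Theorem~\ref{main}(a), but part (b) fails
without it. The policy that remembers the second state of a history
forever, and nothing else, is not tame. Yet with $\kn$ as its only test
its logic is decidable: below each outermost diamond, $\kn$ acts as a
single nominal naming the state just entered, and the witnesses of these
diamonds can be taken in disjoint models.

We leave two questions open. One is whether tameness is decidable for
policies given by finite automata with finitely many registers. The other
is what happens to the dichotomy when the memory may react to returns that
the formula cannot observe.

\end{document}
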